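# Topology Estimation using Line Asymmetry in Meshed Three-Phase Grids with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a meshed single-phase grid, an unmetered junction of three lines cannot be told from a triangle of lines. We show that generic asymmetry between the phases of three-phase lines removes this ambiguity, and all others, in large classes of grids. Hidden nodes carry no injection, and their number and positions are unknown.

The main result covers every graph, planar or not, whose single-phase admittances would be locally identifiable if the graph were known. For generic nearly balanced lines, the Kron-reduced admittance matrix determines the graph and all line matrices, among grids that have no more lines and whose lines are bounded and nearly balanced. Near balance is not needed for critical circular planar grids, compared with circular planar grids having no more lines. If each cycle contains at least three observed nodes and hidden nodes have degree at least three, a three-node symmetry test recovers almost every grid from this matrix in cubic time.

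These results also apply to voltage data alone. Under linearized power flow, on a single feeder with at least three meters, generic lines and generic uncorrelated injections, the voltage covariance determines the Kron-reduced matrix up to one complex factor.

**Index Terms:** Distribution networks, Unbalanced three-phase, Hidden nodes, Kron reduction, Star–triangle transformation, Identifiability

## I. Introduction

Operators of distribution grids often lack a reliable record of which lines are energized. Meters are installed mainly where power is drawn, so many junctions are unobserved. Topology estimation asks whether measurements at the metered nodes reveal the lines and junctions between them.

For radial grids the answer is largely positive. Once loops are allowed, the star–triangle transformation becomes an obstacle. It replaces a hidden junction of three lines by three lines joining its neighbors, and it changes neither the measurements nor the number of lines. Neither more data nor a preference for sparse networks can resolve this.

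Deka, Chertkov and Backhaus [1] showed that topology learning survives the passage from one phase to three. We ask whether three phases reveal more than one. They do. The admittance of a line is a symmetric $3\times3$ matrix, and transformations between equivalent single-phase networks do not respect this symmetry.

### A. Prior Work

Reference [1] recovers a fully metered radial three-phase grid by conditional independence tests on four nodes. Phase labels are recovered along with a radial topology in [2]. Fully metered single-phase grids without triangles are treated in [3], and blind source separation is applied to the DC model in [4]. A survey is given in [5].

Hidden nodes are usually handled through Kron reduction [6]. Radial networks with hidden nodes are reconstructed from voltage and injection data in [7]–[9], and Low [10] inverts the Kron reduction of a three-phase radial network.

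For meshed scalar networks, the classical theory concerns graphs drawn in a disk with all terminals on the boundary. A critical graph of this kind is determined exactly up to star–triangle moves [11], [12]. On a cylinder, the admittances can be ambiguous even when the graph is known [13]. A Jacobian test for local identifiability on a known graph is given in [14]. Its extension to symmetric matrix weights in [15], again on a known graph, is the work closest to ours. We know of no earlier result in which matrix weights determine an unknown meshed graph beyond its scalar equivalence class.

### B. Contribution

Our central result is a rigidity theorem for arbitrary graphs that pass the scalar Jacobian test (Theorem 2). At generic balanced admittances, no other network with as few lines matches both the terminal response and its possible first-order variations under line asymmetry. The proof needs no classification of scalar equivalences, which is why it reaches non-planar graphs.

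Two uniqueness results follow. Theorem 3 identifies generic nearly balanced grids on all such graphs, among bounded nearly balanced grids with no more lines. Theorem 4 removes the star–triangle ambiguity from the circular planar theory, for almost all line matrices.

Theorem 1 makes these results available from voltage covariances, in the linear model of [1] and up to a common scale. Theorem 5 gives an algorithm for generic grids with at least three terminals per cycle and hidden degrees at least three.

Section II sets up the model. Section III passes from voltages to the Kron matrix, and Section IV from that matrix to the grid. Section V presents the algorithm, and Section VI states what remains open. Proofs are collected in the supplementary material.

## II. Grid Structure and Power Flow

### A. Structure

A grid is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with a matrix $Y_e$ on each line. Parallel lines are allowed. Each $Y_e$ is a complex symmetric $3\times3$ matrix with $\operatorname{Re}Y_e\succ0$. As in [1], all lines have three phases and there are no shunts.

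The *terminals* $\mathcal B=\{0,1,\dots,N\}$ are the substation $0$ and $N$ metered nodes. The remaining nodes form the *hidden* set $\mathcal H$ and carry no injection. Grids under comparison share $\mathcal B$, but may have different hidden nodes. All isomorphisms are required to fix each terminal.

### B. Power Flow Model

For a line $e=(ij)$ let $m_e=\mathbf e_i-\mathbf e_j$. The admittance matrix and the *Kron matrix* are

$$L=\sum_e m_em_e^T\otimes Y_e,\qquad \Lambda_{\mathcal G}(Y)=L_{\mathcal{BB}}-L_{\mathcal{BH}}L_{\mathcal{HH}}^{-1}L_{\mathcal{HB}}.$$

The Kron matrix is symmetric and its block rows sum to zero. Deleting block row and column $0$ gives an invertible matrix $\Lambda^\circ$. After the hidden nodes are eliminated, the LC-PF3 model of [1] reads

$$P=\Lambda^\circ V. \tag{1}$$

Here $P,V\in\mathbb C^{3N}$ are the phase-rotated injections and voltage deviations at the meters. Let $\Sigma$ be the covariance of $(\operatorname{Re}V,\operatorname{Im}V)$.

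**Assumption 1:** Injections at different meters are uncorrelated. The six real injections at meter $k$ have an unknown nonsingular covariance $\Omega_k$.

A grid *explains* $\Sigma$ if it produces $\Sigma$ through (1) for some injections satisfying Assumption 1. Multiplying all lines and injections by one complex number leaves $V$ unchanged. We therefore call two grids *equivalent* if an isomorphism matches their line matrices up to a common nonzero factor. "Almost every" refers to Lebesgue measure.

## III. Kron Matrix from Voltage Covariances

Separate feeders could be scaled separately, so we consider a single one.

**Assumption 2:** $N\ge3$, and $\mathcal G$ remains connected when the substation is removed.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds for almost every $Y$ and almost every $(\Omega_1,\dots,\Omega_N)$. Every grid that explains $\Sigma$ has Kron matrix $c\,\Lambda_{\mathcal G}(Y)$ for some $c\neq0$.*

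The proof combines the strong uncorrelating transform [16] with the symmetry of the Kron matrix. No sparsity is needed.

If currents are metered too, the Kron matrix follows from the exact current–voltage relation once the voltage samples span $\mathbb C^{3N}$. The results below then need neither linearization nor Assumptions 1 and 2.

## IV. Topology from the Kron Matrix

Consider a hidden node joined to terminals $1,2,3$ by impedances $Z_k=Y_k^{-1}$. An elementary calculation gives

$$-\Lambda_{12}^{-1}=Z_1+Z_2+Z_2Z_3^{-1}Z_1. \tag{2}$$

For scalars this is the star–triangle formula. For generic symmetric matrices the right side is not symmetric, so it is not the impedance of a line.

Equation (2) rules out one move. It does not rule out a sequence of moves whose asymmetries cancel, or an equivalence of a different kind. Excluding these is the main task.

### A. The Balanced Case

Give the lines scalar weights $a\in\mathbb C^{\mathcal E}$. Write $L(a)=\sum_e a_em_em_e^T$, and call $a$ *regular* if $L(a)_{\mathcal{HH}}$ is invertible. In that case let $\Lambda(a)$ be the scalar Kron matrix. Let $U(a)$ be the $\mathcal V\times\mathcal B$ matrix that extends terminal potentials to potentials with zero current injection at hidden nodes. The drop across line $e$ is represented by

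$$u_e(a)=U(a)^Tm_e\in\mathbb C^{\mathcal B},\qquad\text{and}\qquad \partial\Lambda/\partial a_e=u_eu_e^T.$$

We call $\mathcal G$ *recoverable* if the matrices $u_eu_e^T$ are linearly independent for some regular $a$, and hence for almost every $a$. This is the Jacobian test of [14]. Fully metered simple graphs are recoverable, as are critical circular planar graphs. The test allows adjacent hidden nodes, cycles of hidden nodes and non-planar graphs.

A line is *balanced* if its matrix has equal diagonal entries and equal off-diagonal entries. Choose a real orthonormal basis whose first vector is $(1,1,1)/\sqrt3$. In this basis a balanced line is $\operatorname{diag}(b_e,a_e,a_e)$, where $b_e$ and $a_e$ are its zero- and positive-sequence admittances.

A balanced grid thus reveals only $\Lambda(a)$ and $\Lambda(b)$, and inherits the single-phase ambiguities. Small asymmetries couple the two sequence networks. To first order, the possible couplings form the space

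$$\mathcal S(a,b)=\operatorname{span}\{u_e(a)u_e(b)^T:e\in\mathcal E\}.$$

Primes will denote the same objects for a second graph. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every point is generic.

**Theorem 2.** *Let $\mathcal G$ be recoverable and $(a,b)$ generic. Let $\mathcal G'$ be a connected graph with at most $|\mathcal E|$ lines, and let $a',b'$ be regular weights on it such that*

$$\Lambda'(a')=\Lambda(a),\qquad \Lambda'(b')=\Lambda(b),\qquad \mathcal S'(a',b')=\mathcal S(a,b).$$

*Then an isomorphism from $\mathcal G$ to $\mathcal G'$ carries $a$ to $a'$ and $b$ to $b'$.*

### B. Nearly Balanced Lines

Fix $K>1$. Let $\mathcal Y(\eta)$ be the set of line matrices that satisfy $\operatorname{Re}Y_e\succeq I/K$ and $\|Y_e\|\le K$, and lie within distance $\eta$ of a balanced matrix. An *$\eta$-candidate* is any grid with at most $|\mathcal E|$ lines, all in $\mathcal Y(\eta)$. Its graph is otherwise arbitrary. Some bound on the number of lines is necessary, since a line can always be cut into two lines in series.

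**Theorem 3.** *Let $\mathcal G$ be recoverable. For almost every balanced $Y^0$ there is $\eta>0$, depending on $\mathcal G$, $Y^0$ and $K$, with the following properties.*

1. *For almost every $Y$ with $\max_e\|Y_e-Y^0_e\|<\eta$, every $\eta$-candidate whose Kron matrix is proportional to $\Lambda_{\mathcal G}(Y)$ is equivalent to $(\mathcal G,Y)$.*
2. *For almost every tuple $C$ of symmetric matrices there are $\kappa,\varepsilon_0>0$ such that*
$$\|\Lambda_{\mathcal G}(Y^0+\varepsilon C)-c\,\Lambda_{\mathcal G'}(Y')\|\ge\kappa\varepsilon$$
*for all $0<\varepsilon<\varepsilon_0$, all $c\in\mathbb C$, and all $\eta$-candidates with $\mathcal G'\not\cong\mathcal G$.*

Wrong topologies are therefore separated at first order in the asymmetry. This order is sharp whenever a non-isomorphic candidate matches the balanced grid, as after a star–triangle move.

### C. Planar Grids with Arbitrary Asymmetry

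A graph is *circular planar* if it can be drawn in a disk with the terminals on the boundary circle, in a given cyclic order. A *circular pair* $(\mathcal P,\mathcal Q)$ consists of two terminal sets of equal size on disjoint arcs. It is a *connection* if $|\mathcal P|$ vertex-disjoint paths with hidden interiors join $\mathcal P$ to $\mathcal Q$. The graph is *critical* if deleting or contracting any line destroys a connection. Lines between two terminals are not contracted [11].

**Theorem 4.** *Let $\mathcal G$ be a critical circular planar graph. For almost every $Y$, the following holds. Every circular planar grid with the same terminal order, at most $|\mathcal E|$ lines, and Kron matrix proportional to $\Lambda_{\mathcal G}(Y)$ is equivalent to $(\mathcal G,Y)$.*

Combining these results with Theorem 1 gives identification from voltages alone.

**Corollary.** *Under Assumptions 1 and 2, and for almost all injection covariances, Theorems 3(1) and 4 remain true when proportionality of Kron matrices is replaced by the condition that the competing grid explains $\Sigma$.*

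## V. Topology Learning using Symmetry Tests

**Assumption 3:** Every hidden node has degree at least three, and every cycle contains at least three terminals.

A *piece* is either a line between two terminals, or a connected component of the hidden nodes together with its incident lines and their endpoints. Under Assumption 3, each piece is a tree whose leaves are its terminals, and two pieces share at most one terminal.

The assumption allows both stars and triangles, so single-phase data cannot identify this class. With three phases, one test on three nodes separates them.

**Theorem 5.** *Under Assumption 3, the following hold for almost every $Y$.*

1. *For $k\ne l$, the block $\Lambda_{kl}$ is invertible if $k,l$ lie in a common piece, and is zero otherwise.*
2. *Three terminals $k,l,n$ with pairwise nonzero blocks lie in one piece if and only if*
$$\Lambda_{kl}\Lambda_{nl}^{-1}\Lambda_{nk}\ \text{ is symmetric.} \tag{3}$$
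3. *Algorithm 1 returns a grid equivalent to $(\mathcal G,Y)$ in $O(N^3)$ exact arithmetic operations.*

**Algorithm 1: Learning a meshed grid with hidden nodes**

**Input:** A nonzero multiple $\Lambda$ of the Kron matrix.
**Output:** Hidden nodes, lines, and line matrices up to the same multiple.

1. For each pair $k\ne l$ with $\Lambda_{kl}\neq0$, form the set containing $k$, $l$, and every other $n$ for which $\Lambda_{kn},\Lambda_{ln}\ne0$ and (3) holds. Apply Steps 2–4 to each distinct set.
2. Copy the off-diagonal blocks of $\Lambda$ on the set, and choose diagonal blocks that make the block rows sum to zero. Delete one terminal $o$ and invert, obtaining $W$.
3. Create a node for each distinct value $w$ among the blocks $W_{kl}$, identifying $W_{kk}$ with terminal $k$. Put $D(w)=\{k:W_{kl}=w\text{ for some }l\}$.
4. Join $w$ to the node $\tilde w$ with the smallest set $D(\tilde w)\supsetneq D(w)$. If there is none, join it to $o$ and put $\tilde w=0$. Give the line the admittance $(w-\tilde w)^{-1}$.

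**Execution:** Step 1 finds the pieces, and is the only step that uses asymmetry. Steps 2–4 are the known reconstruction of a tree from common-path impedances, as in [7], [9].

## VI. Conclusion

Generic line asymmetry determines meshed grids with hidden junctions that single-phase measurements cannot determine. We proved this for all recoverable graphs in the nearly balanced regime. We also proved it at arbitrary asymmetry within the circular planar class, for critical graphs, and within the class of Assumption 3.

We have not proved uniqueness for every recoverable graph at arbitrary asymmetry, and the constants in Theorem 3 are not explicit. Theorems 1, 3 and 4 establish identifiability without supplying an efficient estimator. Genericity cannot simply be dropped: if all line matrices are multiples of one matrix, the single-phase ambiguities return. It would be useful to know how many distinct line constructions a given grid needs for uniqueness.

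## Supplementary Material

### A. Proof of Theorem 1

In this proof $\Lambda$ and $\Lambda'$ are the Kron matrices of the true and competing grids with the substation deleted. Their inverses are $Z$ and $Z'$. Put $A=\Lambda'Z$, so that both $P$ and $AP$ are uncorrelated across meters. We must show $A=cI$.

**Step 1: Generic properties of the lines.** Call two meters *linked* if a path with hidden interior joins them. By Assumption 2, the graph of links is connected. Define

$$\Gamma_{kl}=\Lambda_{kl}Z_{lk},$$

a block version of the relative gain array. For positive scalar weights, write $\gamma_{kl}$ for the corresponding number. Then $\gamma_{kk}>0$, and $\gamma_{kl}\le0$ for $k\ne l$.

Let the weights on a path linking $k$ and $l$ tend to infinity, with all others fixed. Then $\Lambda_{kk}$, $\Lambda_{ll}$ and $-\Lambda_{kl}$ tend to infinity, while the other diagonal entries stay bounded. The matrix $Z$ stays bounded. The entries $Z_{kk},Z_{ll},Z_{kl}$ tend to the positive effective resistance between the contracted path and the substation. Hence:

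(∗) $\gamma_{kl}$ is unbounded, and $\gamma_{jj}$ is unbounded exactly for $j\in\{k,l\}$.

Diagonal line matrices give three independent scalar networks. So for almost every $Y$, the matrix $\Gamma_{kl}$ is not a multiple of $I$ whenever $l=k$ or $l$ is linked to $k$. Also, $\Lambda_{kl}$ is invertible for linked meters for almost every $Y$, because this holds at positive scalar weights.

**Step 2: Canonical directions.** Center $P$, and put $H=\mathbb E[PP^H]$ and $\Pi=\mathbb E[PP^T]$. By Takagi factorization, their diagonal blocks can be written

$$H_k=F_kF_k^H,\qquad \Pi_k=F_k\operatorname{diag}(\nu_k)F_k^T,$$

with $F_k\in GL_3(\mathbb C)$ and $\nu_k\in[0,1)^3$; see [16]. This is a smooth parametrization between spaces of real dimension $21$, so it takes null sets to null sets. It suffices to treat almost every $(F,\nu)$.

The block diagonal matrix $M=\Pi\bar H^{-1}\bar\Pi H^{-1}$ has blocks $F_k\operatorname{diag}(\nu_k)^2F_k^{-1}$. We may assume that its $3N$ eigenvalues are distinct. The same matrix formed from $AP$ is $AMA^{-1}$, and it is also block diagonal. Thus $A$ sends each of the $3N$ eigenvectors into a single coordinate block, three to each block.

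Let $D_j$ be the coordinate projector onto block $j$. Then

$$A^{-1}D_jA=\operatorname{diag}(Q_{1j},\dots,Q_{Nj}),$$

where $Q_{kj}$ is the sum of the eigenprojectors at meter $k$ that are assigned to $j$. Since $\Lambda'$ is symmetric, $\operatorname{tr}(D_lZ'D_j\Lambda')$ is symmetric in $j,l$. Using $Z'D_j\Lambda'=ZA^{-1}D_jA\Lambda$, we get

$$\sum_k\operatorname{tr}(Q_{kj}\Gamma_{kl})=\sum_k\operatorname{tr}(Q_{kl}\Gamma_{kj})\quad\text{for all }j,l. \tag{4}$$

There are finitely many assignments. For each one, (4) is holomorphic in $F$, so it holds either on a null set or for all $F$. We need only consider assignments of the second kind.

**Step 3: The assignment is trivial.** Differentiating (4) under conjugation of the projectors at meter $k$ gives

$$[Q_{kj},\Gamma_{kl}]=[Q_{kl},\Gamma_{kj}].$$

For distinct $j,n,l$, multiply by $Q_{kj}$ on the left and $Q_{kn}$ on the right. This gives $Q_{kj}\Gamma_{kl}Q_{kn}=0$ for all $F_k$. If both projectors are nonzero, then $w^T\Gamma_{kl}v=0$ whenever $w^Tv=0$, so $\Gamma_{kl}$ is a multiple of $I$.

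Call $k$ *split* if $Q_{kj}\ne0$ for at least two indices $j$. By Step 1, a split meter has exactly two such indices, and they include $k$ and every meter linked to $k$. Hence $k$ has a single link, and $Q_{kk}$ has rank one or two.

Since $\sum_n\operatorname{rank}Q_{nk}=3$, another split meter $n$ has $Q_{nk}\ne0$. Its single link is to $k$. Then $\{k,n\}$ is a component of the link graph, which contradicts $N\ge3$.

So the assignment permutes whole blocks. If block $j$ receives meter $\pi(j)$, then (4) reads

$$\operatorname{tr}\Gamma_{\pi(j)l}=\operatorname{tr}\Gamma_{\pi(l)j}.$$

Outside a null set of $Y$, this can hold only if it holds identically, and hence for the scalar $\gamma$. Taking $l=\pi(j)$ and comparing signs gives $\pi^2=\mathrm{id}$ and $\gamma_{\pi(j)\pi(j)}=\gamma_{jj}$. By (∗), $\pi$ maps each linked pair to itself. On a connected graph with at least three vertices, this forces $\pi=\mathrm{id}$.

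**Step 4: The blocks are one scalar.** Now $A=\operatorname{diag}(A_1,\dots,A_N)$, and symmetry of $A\Lambda$ gives

$$A_k\Lambda_{kl}=\Lambda_{kl}A_l^T\quad\text{for all }k,l. \tag{5}$$

Choose three meters that are connected in the link graph. Take a tree containing them whose other nodes are hidden, and extend it by a shortest path to a fourth terminal. Keep two lines of the first tree whose removal separates the three meters, and keep the last line of the added path. Let the other lines of the extended tree tend to short circuits, and all remaining lines to open circuits.

The principal submatrix on the three meters tends to that of a three-node path with lines $Y_1,Y_2$, with one node grounded through $Y_3$. Label the path so that the outer end of $Y_1$ is not the grounded node.

Solve (5) for this limit, starting from that end. One finds successively that the three blocks equal one matrix $A_*$, and that each $A_*Y_i$ is symmetric. For

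$$Y_1=I,\qquad Y_2=\operatorname{diag}(1,2,3),\qquad Y_3=I+\mathbf 1\mathbf 1^T,$$

this forces $A_*=cI$. By lower semicontinuity of rank, (5) on these meters has only scalar solutions for some $Y$, and hence for almost every $Y$. Finally, (5) propagates $A_k=cI$ along links, because their blocks are invertible. ∎

### B. Scalar Identities

Let $R$ be $L(a)_{\mathcal{HH}}^{-1}$ padded with zeros. Put $g_{ef}=m_e^TRm_f$ and $\partial_f=\partial/\partial a_f$. Differentiating the Dirichlet problem gives

$$\partial_fU=-Rm_fu_f^T,\qquad \partial_fu_e=-g_{ef}u_f. \tag{6}$$

Evaluating $U(s)^T(L(s)-L(t))U(t)$ gives the standard identity [14]

$$\Lambda(s)-\Lambda(t)=\sum_e(s_e-t_e)\,u_e(s)u_e(t)^T. \tag{7}$$

Let $U_v\in\mathbb C^{\mathcal B}$ be row $v$ of $U$, written as a column. Its entries sum to one.

A vector $y\in\mathbb C^{\mathcal E}$ is a *flow* if $\sum_ey_em_e$ vanishes on $\mathcal H$, and a *circulation* if this sum vanishes everywhere. The currents $J_e=a_eu_e$ form a vector-valued flow, and so do their derivatives. If $y$ is a flow and $q$ vanishes on $\mathcal B$, then

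$$\sum_e y_e\,m_e^Tq=0, \tag{8}$$

which is Tellegen's theorem.

**Lemma 1.** *Let $\mathcal G$ be recoverable. At and near a generic $a$:*

1. *The $u_e$ are nonzero and pairwise non-parallel, and no two-dimensional subspace contains more than three of them. In particular, $\mathcal G$ is simple.*
2. *The matrix $\sum_{e\in\mathcal F}a_eu_eu_e^T$ has rank at least two whenever $|\mathcal F|\ge2$.*
3. *The vectors $U_v$ are distinct.*

*Proof.* Part 1 follows from the independence of the $u_eu_e^T$. Part 2 then holds at generic positive weights, and so at every generic point.

For Part 3, suppose $U_v=U_w$ at a generic point, with $v\neq w$. The equality then holds identically. By (6), $R(\mathbf e_v-\mathbf e_w)$ has zero drop across every line. It vanishes on $\mathcal B$, so it is zero. Hence $v$ and $w$ are both terminals. But then $U_v=\mathbf e_v\ne\mathbf e_w=U_w$. ∎

We also use the classical Doob transform. For $\chi$ near $\mathbf 1$, put $h=U\chi$ and $a^\chi_{ij}=a_{ij}h_ih_j$. Let $\circ$ denote the entrywise product. Expanding shows that, for every potential $z$,

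$$L(a^\chi)(z/h)=h\circ Lz-z\circ Lh.$$

Taking $z=U(\chi\circ\xi)$ gives

$$U_v(a^\chi)=\frac{\chi\circ U_v}{h_v},\qquad \Lambda(a^\chi)\xi=\chi\circ\Lambda(\chi\circ\xi)-\chi\circ\xi\circ\Lambda\chi. \tag{9}$$

Thus $\Lambda(a^\chi)$ depends only on $\Lambda(a)$ and $\chi$. Let $\mathcal D_\theta$ denote differentiation along $a^{\mathbf 1+t\theta}$ at $t=0$. Then

$$\mathcal D_\theta U_v=\theta\circ U_v-U_vU_v^T\theta. \tag{10}$$

### C. Proof of Theorem 2

Steps 1–5 show that the impedances of $\mathcal G'$ are linear functions of those of $\mathcal G$. Step 6 uses the Doob transform to show that this linear map is a relabeling of lines.

**Step 1: One change of variables.** By recoverability, the entries of $\Lambda(a)$ generate a field of transcendence degree $|\mathcal E|$. This field lies in $\mathbb Q(a')$, and $|\mathcal E'|\le|\mathcal E|$. Consequently:

(†) If $a'$ is a regular solution of $\Lambda'(a')=\Lambda(a)$, then $|\mathcal E'|=|\mathcal E|$, the graph $\mathcal G'$ is recoverable, and $a'$ is generic and algebraic over $\mathbb Q(a)$.

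Each coordinate of $a'$ is a simple root of its minimal polynomial. Hence there is a holomorphic germ $\varphi$ at $a$, algebraic over the rational functions with rational coefficients, with $\varphi(a)=a'$. Likewise there is a germ $\psi$ at $b$ with $\psi(b)=b'$.

An algebraic germ of this kind that vanishes at a generic point is zero. Otherwise the nonzero constant term of its minimal polynomial would vanish at that point. It follows that $\Lambda'\circ\varphi=\Lambda$ and $\Lambda'\circ\psi=\Lambda$. It also follows that, for $(s,t)$ near $(a,b)$,

$$\dim\big(\mathcal S(s,t)+\mathcal S'(\varphi(s),\psi(t))\big)\le|\mathcal E|. \tag{11}$$

Branch points, poles and irregular weights lie in a hypersurface defined over $\mathbb Q$. Its complement is connected and contains $a$ and $b$. Continue $\psi$ within this complement to a germ $\tilde\psi$ at $a$. The relations above persist.

At $s=t$ near $a$, the space $\mathcal S(s,s)$ has dimension $|\mathcal E|$ and consists of symmetric matrices. By (11), each $u'_e(\varphi(s))u'_e(\tilde\psi(s))^T$ is symmetric. Its two factors are nonzero by (†), so they are parallel. These matrices are therefore linearly independent, and (7) for $\mathcal G'$ gives $\tilde\psi=\varphi$. Thus, for $s,t$ near $a$,

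$$\mathcal S'(\varphi(s),\varphi(t))\subseteq\mathcal S(s,t). \tag{12}$$

From now on $a$ varies near the generic point. Both Kron maps are locally injective immersions, so $a'=\varphi(a)$ is a second coordinate system. By (9),

$$\varphi(a^\chi)=\varphi(a)^\chi. \tag{13}$$

**Step 2: A differential relation.** Fix a line $e'$ of $\mathcal G'$. Put

$$x=u'_{e'},\qquad \delta=\frac{\partial}{\partial a'_{e'}}=\sum_ec_e\partial_e.$$

Applying $\delta$ to $\Lambda$ gives

$$xx^T=\sum_ec_eu_eu_e^T, \tag{14}$$

and this equation determines $c$. Our goal through Step 5 is the following.

*Claim. In the coordinates $r_e=1/a_e$, the vector field $\delta$ has constant direction.*

If $x$ is parallel to some $u_f$ at the generic point, it is so identically. Then (14) shows that $\delta$ is parallel to $\partial/\partial r_f$, as claimed. Assume therefore that $x$ is parallel to no $u_f$.

By (12), $x(s)x(t)^T=\sum_ec_e(s,t)u_e(s)u_e(t)^T$ with holomorphic coefficients. Differentiate in $t_f$ at $t=s$ and take the skew part. Writing $y\wedge z=yz^T-zy^T$ and using (6), we obtain

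$$x\wedge\partial_fx=\sum_ec_e\,u_e\wedge\partial_fu_e=\delta u_f\wedge u_f.$$

Since $x$ and $u_f$ are independent, there are holomorphic scalars $\lambda_f,\beta_f,\alpha_f$ with

$$\delta u_f=\lambda_fu_f+\beta_fx,\qquad \partial_fx=\alpha_fx+\beta_fu_f. \tag{15}$$

**Step 3: Two cases.** The potential $\delta U$ vanishes on $\mathcal B$. Applying (8) to it and the flow $J$ gives

$$\sum_fa_f\lambda_fu_fu_f^T+\Big(\sum_fa_f\beta_fu_f\Big)x^T=0.$$

The first term is symmetric, so the vector in parentheses is a multiple of $x$. Comparing with (14), we find a scalar $\mu$ such that

$$\sum_fa_f\beta_fu_f=-\mu x,\qquad a_f\lambda_f=\mu c_f,\qquad \delta J_f=(1+\mu)c_fu_f+a_f\beta_fx. \tag{16}$$

Next apply (8) to $\delta U$ and the flow $\delta J$. With $v=\sum_fc_f\beta_fu_f$, this gives

$$\mu(1+\mu)\sum_f\frac{c_f^2}{a_f}u_fu_f^T+(1+\mu)vx^T+\mu xv^T+\Big(\sum_fa_f\beta_f^2\Big)xx^T=0.$$

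The skew part is $v\wedge x=0$. By (14), the vector $\big(\mu(1+\mu)c_f^2/a_f\big)_f$ is then a multiple of $c$.

If $\mu(1+\mu)\ne0$, then $c_f/a_f$ is constant on the support of $c$. This support has at least two lines, so (14) contradicts Lemma 1(2). Hence $\mu\equiv0$ or $\mu\equiv-1$.

**Step 4: The case $\mu=0$ is impossible.** Here $\delta u_f=\beta_fx$ for every $f$. By connectivity, $\delta U=qx^T$, where $q$ vanishes on $\mathcal B$ and $m_f^Tq=\beta_f$.

Let $\tilde x$ be $x$ padded with zeros, and put $p=\tilde x-Lq$. The matrix $LU$ is $\Lambda$ padded with zero rows. Applying $\delta$ to it gives the first of the identities

$$L(c)U=px^T,\qquad U^Tp=x,\qquad Rp=-q. \tag{17}$$

The other two follow directly from the definition of $p$.

Hold $p$ fixed at its value at one point. At that point, (6) and (17) give $\partial_f(U^Tp)=\beta_fu_f$. By (15), this equals $\partial_fx$ modulo $x$. So (10) gives

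$$\mathcal D_\theta x\equiv\theta\circ x-T\theta\pmod x,\qquad T=\sum_vp_vU_vU_v^T.$$

By (13), we may instead compute $\mathcal D_\theta x$ in $\mathcal G'$. If $e'=(i'j')$, then

$$\mathcal D_\theta x=\theta\circ x-T'\theta,\qquad T'=U'_{i'}U'^{\,T}_{i'}-U'_{j'}U'^{\,T}_{j'}=xw'^T+w'x^T,$$

where $w'=(U'_{i'}+U'_{j'})/2$. The symmetric matrix $T-T'$ has range in $\mathbb Cx$, so it is a multiple of $xx^T$. Therefore

$$T=xw^T+wx^T\quad\text{for some }w. \tag{18}$$

For any three potentials $y,z,h$, the following identity holds line by line:

$$\sum_{(ij)}c_{ij}(h_i+h_j)(y_i-y_j)(z_i-z_j)=(h\circ z)^TL(c)y+(h\circ y)^TL(c)z-(y\circ z)^TL(c)h.$$

Take $y=U\xi$, $z=U\zeta$ and $h=U\theta$. By (17) and (18), the right side is

$$(x^T\xi)\,\theta^TT\zeta+(x^T\zeta)\,\theta^TT\xi-(x^T\theta)\,\xi^TT\zeta=2(w^T\theta)(x^T\xi)(x^T\zeta).$$

Comparing with (14) and using independence gives

$$U_i+U_j=2w\quad\text{whenever }c_{ij}\ne0.$$

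By Lemma 1(3), each node therefore meets at most one line in the support of $c$. For such a line $(ij)$, row $i$ of the first identity in (17) reads $c_{ij}(U_i-U_j)=p_ix$. This makes $x$ parallel to $u_{ij}$, a contradiction.

**Step 5: The case $\mu=-1$.** By (16), $(a_f\beta_f)_f$ is a flow. The space of flows does not depend on $a$. On it, define the linear functional

$$\omega(y)=\sum_f\beta_fy_f.$$

Applied componentwise, it satisfies $\omega(J)=x$ by (16). We first show that $\omega$ has constant direction.

For a line $n$, (6) gives $\partial_nJ_e=y^n_eu_n$, where

$$y^n_e=\mathbf 1_{e=n}-a_eg_{en}.$$

Each $y^n$ is a flow. By (8), $\omega(y^n)=\beta_n$.

Put $\sigma^f=\partial_f\omega-\alpha_f\omega$. Differentiating $\omega(J)=x$ and using (15) gives $\sigma^f(J)=0$. Differentiating again gives

$$(\partial_n\sigma^f)(J)=-\sigma^f(y^n)u_n.$$

The second derivatives of $\omega$ cancel in $\partial_n\sigma^f-\partial_f\sigma^n$. What remains is a combination of $\omega$, $\partial_n\omega$ and $\partial_f\omega$, each of which sends $J$ to a multiple of $x$. Therefore

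$$\sigma^f(y^n)u_n-\sigma^n(y^f)u_f\in\mathbb Cx. \tag{19}$$

Fix $f$, write $\sigma^f(y)=\sum_es_ey_e$, and put $z_n=a_n\sigma^f(y^n)$. Symmetry of $g$ gives $z=\sum_ea_es_ey^e$, so $z$ is a flow. Moreover, $z_n/a_n-s_n$ is the drop across line $n$ of the potential $-R\sum_ea_es_em_e$, which vanishes on $\mathcal B$. By (8),

$$\sigma^f(y)=\sum_nz_ny_n/a_n\quad\text{for every flow }y.$$

In particular, $0=\sigma^f(J)=U^T\sum_nz_nm_n$. Hence $z$ is a circulation.

By (19), $z$ is supported on lines with $u_n\in\operatorname{span}(x,u_f)$. There are at most three such lines by Lemma 1(1). Suppose $z\neq0$. Its support is then a triangle, and $x=U^Tp_0$ for some $p_0$ in the span of that triangle's incidence vectors.

The matrix $p_0p_0^T$ is a combination of the triangle's three matrices $m_nm_n^T$. Uniqueness in (14) gives $L(c)=p_0p_0^T$. Then $\delta U=-Rp_0x^T$, so every $\lambda_n$ is zero. This contradicts $a_n\lambda_n=-c_n$ and $c\ne0$.

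Thus $\sigma^f=0$ for all $f$. It follows that $\omega=\tau\omega_0$, with $\omega_0$ constant and $\tau$ a nonvanishing function.

Put $\rho_f=c_f/(\tau^2a_f^2)$, and define a symmetric bilinear form on flows by

$$\Phi(y,z)=\sum_f\rho_fy_fz_f-\omega_0(y)\omega_0(z).$$

For every flow $y$, (8) gives $\sum_fy_f\,\delta u_f=0$. By (15) and (16), this says $\Phi(y,J)=0$.

Differentiate the matrix identity $\Phi(J,J)=0$. The terms containing derivatives of $J$ vanish, because those derivatives are flows. We are left with

$$\sum_f(d\rho_f)\,J_fJ_f^T=0.$$

By recoverability, $\rho$ is constant. Since $\delta=-\tau^2\sum_f\rho_f\,\partial/\partial r_f$, the Claim follows.

**Step 6: The isomorphism.** The constant directions of the fields $\partial/\partial a'_{e'}$ form a basis. Hence $r'_{e'}=1/a'_{e'}$ depends only on the corresponding dual linear form in $r$. It is homogeneous of degree one, by (13) with constant $\chi$. So there is a constant invertible matrix $M$ with

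$$r'_{e'}=\sum_eM_{e'e}r_e.$$

Evaluate this relation at $a^\chi$ and use (13). For $e'=(i'j')$ we obtain an identity of rational functions of $\chi$:

$$\frac{r'_{e'}}{(U'^{\,T}_{i'}\chi)(U'^{\,T}_{j'}\chi)}=\sum_{e=(ij)}\frac{M_{e'e}\,r_e}{(U_i^T\chi)(U_j^T\chi)}. \tag{20}$$

The forms $U_v^T\chi$ are pairwise non-proportional, since they are distinct and all equal one at $\chi=\mathbf 1$. Let $v$ be an endpoint of a line with $M_{e'e}\ne0$. The residue of the right side of (20) along $U_v^T\chi=0$ is

$$\sum_{j:(vj)\in\mathcal E}\frac{M_{e',vj}\,r_{vj}}{(U_j-U_v)^T\chi}.$$

On this hyperplane the denominators are nonzero and pairwise non-proportional. Indeed, a combination of drops has entry sum zero, so it cannot be a nonzero multiple of $U_v$; now apply Lemma 1(1). Reciprocals of pairwise non-proportional linear forms are linearly independent, so the residue is nonzero.

The left side of (20) must have the same pole, which gives $U_v\in\{U'_{i'},U'_{j'}\}$. Row $e'$ of $M$ is therefore supported on a single line $(ij)$, and

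$$\{U_i,U_j\}=\{U'_{i'},U'_{j'}\}.$$

Since $M$ is invertible, this is a bijection of lines. By Lemma 1(3), matching nodes that have equal vectors $U_v$ gives an isomorphism. It fixes the terminals, because $U_k=U'_k=\mathbf e_k$.

Matched lines have the same matrix $u_eu_e^T$. Since $\Lambda=\sum_ea_eu_eu_e^T$ in each graph, independence shows that they have the same weight. Thus $\varphi$ is the permutation of coordinates induced by the isomorphism. Its analytic continuation $\psi$ is the same permutation, so $b$ is carried to $b'$ as well. ∎

### D. Proof of Theorem 3

Take $Y^0$ with generic sequence admittances $(a,b)$, and put $\Lambda^0=\Lambda_{\mathcal G}(Y^0)$. A *balanced solution* is a graph with at most $|\mathcal E|$ lines, together with regular balanced complex weights whose Kron matrix is $\Lambda^0$.

There are finitely many graphs to consider. By (†), each balanced solution is isolated. Since the solutions are defined algebraically, there are finitely many of them. The same count of transcendence degrees shows that each pair $(a',b')$ is jointly generic.

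In the sequence basis, put $u_e^1=u_e(b)$ and $u_e^2=u_e^3=u_e(a)$. The differential of the three-phase Kron map at $Y^0$ has sequence blocks

$$\big(d\Lambda_{\mathcal G}(C)\big)^{\alpha\beta}=\sum_eC_e^{\alpha\beta}\,u_e^\alpha(u_e^\beta)^T. \tag{21}$$

The matrices $u_e(a)u_e(b)^T$ are independent at generic $(a,b)$, because they are independent when $b=a$. So (21) is injective, and the $(2,1)$ blocks of its image form $\mathcal S(a,b)$.

The same holds at every balanced solution. A small neighborhood of each solution is therefore mapped injectively onto a complex submanifold of dimension $6|\mathcal E|$ through $\Lambda^0$.

Consider a solution that is not isomorphic to $(\mathcal G,Y^0)$. By Theorem 2, its tangent space differs from that of the true grid. After shrinking its neighborhood, we can choose a holomorphic function $F$ near $\Lambda^0$ that vanishes on its submanifold and satisfies

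$$d(F\circ\Lambda_{\mathcal G})_{Y^0}\neq0. \tag{22}$$

We claim that there is $\eta_1>0$ with the following property. If $(\mathcal G',Y')$ is an $\eta_1$-candidate and $\|c\Lambda_{\mathcal G'}(Y')-\Lambda^0\|<\eta_1$, then $cY'$ lies in one of the chosen neighborhoods.

If not, take counterexamples with $\eta_1\to0$. Along a subsequence the graph is fixed, and by compactness $Y'$ converges to balanced matrices with positive definite real parts. Their Kron matrix is nonzero, so $c$ converges to a nonzero limit. Then $cY'$ converges to a balanced solution, a contradiction.

Choose $\eta\le\eta_1$ so small that, on the $\eta$-ball about $Y^0$, the matrix $\Lambda_{\mathcal G}(Y)$ is within $\eta_1$ of $\Lambda^0$ and lies in the domain of every $F$.

For Part 1, discard the zero sets of the finitely many functions $F\circ\Lambda_{\mathcal G}$. They are null by (22). For any remaining $Y$, a matching $cY'$ must lie near a solution isomorphic to $(\mathcal G,Y^0)$. Local injectivity then gives $cY'=Y$ under that isomorphism.

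For Part 2, take $C$ outside the kernels of the finitely many differentials (22). Each $|F(\Lambda_{\mathcal G}(Y^0+\varepsilon C))|$ is then at least a constant times $\varepsilon$, for small $\varepsilon$. Each $F$ is locally Lipschitz and vanishes on its submanifold. This gives the bound for non-isomorphic candidates with $c\Lambda_{\mathcal G'}(Y')$ near $\Lambda^0$. All other candidates are at a distance bounded below. ∎

### E. Proof of Theorem 4

We use the following results of [11] on circular planar graphs.

- For positive scalar weights and a circular pair, $\det\Lambda_{\mathcal{PQ}}\ne0$ exactly when the pair is a connection.
- Two critical graphs with the same connections are related by star–triangle moves. These moves preserve the number of lines, and carry positive weights to positive weights with the same Kron matrix.
- A critical graph with at least one line admits one of two removals that leave it critical: deleting a line between two terminals, or contracting a line from a terminal of degree one to a hidden node.

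**A rank bound.** Suppose $(\mathcal P,\mathcal Q)$ is not a connection. Then the block pattern of $L_{\mathcal P\cup\mathcal H,\mathcal Q\cup\mathcal H}$ has no perfect matching. By König's theorem, its nonzero blocks are covered by $|\mathcal P|+|\mathcal H|-1$ block rows and columns. Taking the Schur complement gives

$$\operatorname{rank}\Lambda_{\mathcal{PQ}}\le3(|\mathcal P|-1). \tag{23}$$

For a connection, $\Lambda_{\mathcal{PQ}}$ is invertible at all balanced weights with positive $a,b$. We call such weights *positive*.

**A rational inverse.** We show that each critical graph has a rational map $\Psi_{\mathcal G}$ with $\Psi_{\mathcal G}(\Lambda_{\mathcal G}(Y))=Y$, regular at the Kron matrices of positive weights. This is the matrix version of the layer stripping in [11].

Suppose first that $e=(kl)$ joins two terminals and its deletion destroys the connection $(\mathcal P\cup\{k\},\mathcal Q\cup\{l\})$. Then $(\mathcal P,\mathcal Q)$ is a connection, possibly empty. Applying (23) to $\mathcal G-e$ gives

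$$Y_e=-\Lambda_{kl}+\Lambda_{k\mathcal Q}\Lambda_{\mathcal{PQ}}^{-1}\Lambda_{\mathcal Pl}.$$

Subtracting this line gives the Kron matrix of $\mathcal G-e$.

Suppose next that $e=(kh)$ joins a terminal $k$ of degree one to a hidden node $h$, and that its contraction destroys $(\mathcal P,\mathcal Q)$. Then $k\notin\mathcal P\cup\mathcal Q$, and every system of connecting paths uses $h$.

Set the block $L_{kk}=Y_e$ to zero, and take rows $\mathcal P\cup\{k\}\cup\mathcal H$ and columns $\mathcal Q\cup\{k\}\cup\mathcal H$. Deleting block row and column $h$ lowers the rank by at most six and leaves row and column $k$ zero. By König's theorem, the rest has rank at most $3(|\mathcal P|+|\mathcal H|-2)$. The Schur complement over $\mathcal H$ therefore has rank at most $3|\mathcal P|$, so

$$Y_e=\Lambda_{kk}-\Lambda_{k\mathcal Q}\Lambda_{\mathcal{PQ}}^{-1}\Lambda_{\mathcal Pk}.$$

Attaching $-Y_e$ in series at $k$ gives the Kron matrix of the contracted graph. This requires the inverse of

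$$\Lambda_{kk}-Y_e=-Y_e\,(L_{\mathcal{HH}}^{-1})_{hh}\,Y_e,$$

which exists at positive weights. Induction on the number of lines now gives $\Psi_{\mathcal G}$. In particular, critical graphs are recoverable.

**Comparison of graphs.** Let $X_{\mathcal G}$ be the Zariski closure of the image of $\Lambda_{\mathcal G}$. It is an irreducible cone of dimension $6|\mathcal E|$. There are finitely many competing graphs. One with $X_{\mathcal G}\not\subseteq X_{\mathcal G'}$ can match only a null set of $Y$. For any other, dimension forces $X_{\mathcal G}=X_{\mathcal G'}$.

In that case the same circular block minors vanish identically for both graphs, so they have the same connections. The graph $\mathcal G'$ must be critical. Otherwise, removing lines would give a critical graph with the same connections as $\mathcal G$ and fewer lines, contrary to the second result quoted above.

So $\mathcal G$ and $\mathcal G'$ are related by star–triangle moves. Choose generic positive $(a,b)$, and let $(a',b')$ be its image under these moves. The two balanced grids have the same Kron matrix $\Lambda^0$.

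The map $\Lambda_{\mathcal G'}\circ\Psi_{\mathcal G'}$ is regular at $\Lambda^0$ and is the identity on $X_{\mathcal G'}$. Hence, near the chosen balanced weights,

$$\Lambda_{\mathcal G}=\Lambda_{\mathcal G'}\circ(\Psi_{\mathcal G'}\circ\Lambda_{\mathcal G}).$$

Differentiating and using (21) gives $\mathcal S(a,b)\subseteq\mathcal S'(a',b')$, with equality by dimension. Theorem 2 gives $\mathcal G'\cong\mathcal G$.

Finally, the weights at which the formula for $\Psi_{\mathcal G}$ fails lie in a proper algebraic subset. Its image has dimension less than $6|\mathcal E|$, so $\Lambda_{\mathcal G}(Y)$ avoids this image for almost every $Y$. For such $Y$, applying $\Psi_{\mathcal G}$ to $\Lambda_{\mathcal G}(cY')=\Lambda_{\mathcal G}(Y)$ gives $cY'=Y$. ∎

### F. Proof of Theorem 5

The Kron matrix is the sum of the Kron matrices of the pieces. Each off-diagonal block comes from at most one piece. Within a piece, each such block is invertible at positive scalar weights, and hence for almost every $Y$. This proves Part 1.

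Suppose $k,l,n$ lie in one piece. Let $h$ be the hidden node where the three paths between them meet. Eliminate all hidden nodes of the piece except $h$, obtaining a symmetric matrix $\tilde\Lambda$. Its blocks between $k,l,n$ vanish. Eliminating $h$ then gives

$$\Lambda_{kl}=-\tilde\Lambda_{kh}\tilde\Lambda_{hh}^{-1}\tilde\Lambda_{hl},$$

and likewise for the other pairs. All factors are invertible by Part 1. Thus

$$\Lambda_{kl}\Lambda_{nl}^{-1}\Lambda_{nk}=-\tilde\Lambda_{kh}\tilde\Lambda_{hh}^{-1}\tilde\Lambda_{hk},$$

which is symmetric.

If the three terminals do not lie in one piece, the three pairs belong to three different pieces. Give all lines of these pieces the matrices $M_1$, $I$ and $M_2$ respectively, where $M_1,M_2$ are real, positive definite and do not commute. The product in (3) is then a nonzero multiple of $M_1M_2$, which is not symmetric. Its skew part is thus a nonzero rational function of $Y$. This proves Part 2.

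By Parts 1 and 2, Step 1 of the algorithm returns the terminal sets of the pieces. Step 2 forms the Kron matrix of one piece and grounds it at $o$. The block $W_{kl}$ of the inverse is the total impedance of the common part of the paths from $o$ to $k$ and to $l$.

For almost every $Y$, distinct nodes have distinct total impedances from $o$. Each hidden node has at least two children, so it occurs among these values, and $D(w)$ is its set of descendant terminals. Inclusion of these sets gives the tree, and differences of the values give the line impedances.

Step 1 takes $O(N^3)$ operations. A piece with $n$ terminals takes $O(n^3)$ more. No pair of terminals lies in two pieces, so the numbers $n(n-1)$ sum to at most $N(N+1)$. The total is therefore $O(N^3)$. ∎
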